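# Inference in high-dimensional linear regression models with unrestricted dependence between observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the efficiency bound for a coefficient of a sparse linear regression when the data are matrix normal and nothing is known about the covariance matrix of the observations. With $p$ regressors, $n$ dependent observations are asymptotically worth exactly $\frac p3\{1-(1-n/p)_+^3\}$ independent ones, whatever the ratio $n/p$. When the precision matrix of the regressors is sparse, the bound is attained by a lasso-corrected estimator whose approximate inverse gives decreasing weights to successive observations. The Moore-Penrose pseudoinverse and the profile likelihood use only $n(1-n/p)$ of this information. A second estimator needs no sparsity of the precision matrix and allows any error distribution that is independent of the regressors. It gives valid confidence intervals whose length is of the optimal order.

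**Keywords:** high-dimensional regression, confidence intervals, dependent observations, efficiency bound, Moore-Penrose pseudoinverse

## 1 Introduction

Data sets with many economic indicators rarely consist of independent observations. Macroeconomic series are persistent, and regions and firms are linked in ways that the researcher does not observe. When such dependence is strong, conventional standard errors produce spurious significance (Granger and Newbold, 1974; Müller and Watson, 2024).

For independent observations, Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) construct confidence intervals by correcting the bias of the lasso. Janková and van de Geer (2018) establish their efficiency. Extensions to time series, such as Adamek et al. (2023), require the dependence to fade along a known ordering. With fixed regressors, standard autocorrelation robust tests break down once strong dependence is allowed (Preinerstorfer and Pötscher, 2016).

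Boot and Nibbering (2017) consider regressors with a covariance matrix $\Sigma_1$ between rows and $\Sigma_2$ between columns, and base inference on the Moore-Penrose pseudoinverse $X^+$. They assume independent errors and bounded eigenvalues of $\Sigma_1$. However, $\Sigma_1$ cancels from $X^+X$. This suggests that many regressors can take the place of assumptions on the dependence, and raises the question of how much information is left when $\Sigma_1$ is unrestricted.

This paper answers that question. Suppose that the response and the regressors are jointly matrix normal, and that $\Sigma_1$ is an arbitrary unknown positive definite matrix. We show that the efficient variance for the $j$-th coefficient is $\sigma^2(\Sigma_2^{-1})_{jj}/n_*$, where

$$
n_*=\frac p3\left\{1-\left(1-\frac np\right)_+^3\right\}. \tag{1}
$$

This is the bound for independent data with $n$ replaced by $n_*$. Unknown dependence therefore costs nothing when $p/n\to\infty$. When $n\ge p$, the sample is worth $p/3$ independent observations, however long it is. For $n\le p+1$, the lower bound already holds if the condition number of $\Sigma_1$ may diverge at an arbitrarily slow rate.

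We propose two estimators. One attains the bound for every ratio $n/p$ when $\Sigma_2^{-1}$ is sparse. The other allows a dense $\Sigma_2^{-1}$ and any error vector that is independent of the regressors, without conditions on moments, stationarity or mixing. Its standard errors are of order $n_*^{-1/2}$, and it attains the bound when $p/n\to\infty$. Neither uses a notion of distance between observations.

Estimation from a single matrix normal observation is studied by Allen and Tibshirani (2012), Zhou (2014) and Hornstein et al. (2019), who regularize or restrict both covariance matrices. Without restrictions, Hoff (2016) obtains negative results for invariant tests, and Drton et al. (2021) study when the maximum likelihood estimator exists. The closest work is McCullagh (2008). In our notation, he finds that the information in the profile likelihood is proportional to $n(p-n)$, and he notes the anomaly that it falls to zero as observations are added. The bound (1) is larger and is nondecreasing in $n$.

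We borrow several ideas. The use of triangular rather than arbitrary linear transformations goes back to James and Stein (1961), and Gerard and Hoff (2015) apply it to Kronecker covariance matrices. Our approximate inverses solve the program of Javanmard and Montanari (2014) with a different objective. The least favorable prior is a matrix analogue of the cosine prior of Bickel (1981), and we evaluate it with an identity from the theory of Calogero-Sutherland operators (Olshanetsky and Perelomov, 1983). To our knowledge, the minimax bound (1), its attainment with unknown high-dimensional $\beta$ and $\Sigma_2$, and the intervals under arbitrary errors are new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

**Notation** The first $i$ rows of a matrix or vector $A$ are written $A_{[i]}$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. The lower triangular Cholesky factor is $\mathrm{chol}(\cdot)$, the condition number is $\mathrm{cond}(\cdot)$, and $\preceq$ is the positive semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $n,p\to\infty$.

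## 2 High-dimensional linear regression with dependent observations

The data are generated by

$$
y=X\beta+\varepsilon,\qquad X=\Lambda Z\Sigma_2^{1/2},\qquad \Lambda=\mathrm{chol}(\Sigma_1), \tag{2}
$$

where the $n\times p$ matrix $Z$ has independent standard normal entries. Write $\Theta=\Sigma_2^{-1}$ and, for a constant $C_\lambda$,

$$
k=\min(n,\lfloor p/2\rfloor),\qquad \lambda=C_\lambda\sqrt{(\log p)/k}.
$$

Note that $k/3\le n_*\le k$.

### 2.1 Approximate inverse and bias correction

Given an initial estimator and a vector $m_j\in\mathbb R^i$, let

$$
\begin{aligned}
\hat\beta_j^c&=\hat\beta_j^{\rm init}+m_j'(y_{[i]}-X_{[i]}\hat\beta^{\rm init})\\
&=\beta_j+m_j'\varepsilon_{[i]}+(X_{[i]}'m_j-e_j)'(\beta-\hat\beta^{\rm init}).
\end{aligned} \tag{3}
$$

The ordinary lasso can fail under strong dependence. We use the square-root lasso (Belloni et al., 2011) after the preconditioning of Jia and Rohe (2015):

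$$
\begin{aligned}
\hat\beta^{\rm init}&\in\arg\min_v\left\{\sqrt{p/k}\,\big\|X_{[k]}^+(y_{[k]}-X_{[k]}v)\big\|_2+\lambda\|v\|_1\right\},\\
\hat\rho&=\big\|X_{[k]}^+(y_{[k]}-X_{[k]}\hat\beta^{\rm init})\big\|_2 .
\end{aligned} \tag{4}
$$

Here $X_{[k]}^+=X_{[k]}'(X_{[k]}X_{[k]}')^{-1}$.

### 2.2 Choosing the approximate inverse

For an $i\times i$ working covariance matrix $V$, take

$$
m_j=\arg\min_m\left\{m'Vm:\ \|X_{[i]}'m-e_j\|_\infty\le\lambda\right\}. \tag{5}
$$

The last term of (3) is then at most $\lambda\|\hat\beta^{\rm init}-\beta\|_1$ in absolute value. The two estimators differ in $i$ and $V$.

#### 2.2.1 The constrained pseudoinverse

The estimator $\hat\beta^{\rm CPI}$ uses $i=k$ and $V=X_{[k]}X_{[k]}'$.

If the constraint in (5) is replaced by $e_j'X_{[k]}'m=1$, the solution is a row of the diagonally scaled pseudoinverse of Boot and Nibbering (2017). The stronger constraint is needed. When $k/p\to0$, Lemma 6(ii) below shows that entry $(j,l)$ of their scaled pseudoinverse times $X_{[k]}$ equals $(\Sigma_2)_{jl}/(\Sigma_2)_{jj}+o_p(1)$. Their Lemma 1 therefore does not hold for general $\Sigma_2$, and we do not use it.

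#### 2.2.2 The tapered pseudoinverse

First estimate $\Theta$ up to scale. For each $l$, apply (4) to the regression of column $l$ of $X_{[k]}$ on the other columns. This gives a residual norm $\hat\rho_l$ and coefficients $\hat\gamma_l$, which we view as a vector in $\mathbb R^p$ with a zero in position $l$. Let $\tilde B$ have rows $(e_l-\hat\gamma_l)'/\hat\rho_l^2$. As in Yuan (2010), let $B$ be a symmetric matrix that minimizes $\|B-\tilde B\|_\infty$.

The estimator $\hat\beta^{\rm TPI}$ uses $i=N=\min(n,\,p-\lceil p/\log p\rceil)$ and

$$
V=L\,\mathrm{diag}(w_1^{-1},\dots,w_N^{-1})\,L',\qquad L=\mathrm{chol}(X_{[N]}BX_{[N]}'),\qquad w_i=\left(1-\frac ip\right)^2. \tag{6}
$$

Multiplication by $L^{-1}$ removes from each observation its fitted dependence on the preceding ones. For observation $i$, this fit has $i-1$ coefficients and is estimated from $p$ series. It inflates the error variance, relative to that of the regressors, by approximately $1/w_i$. Thus (6) amounts to weighted least squares, and $\sum_iw_i\sim n_*$.

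### 2.3 Standard errors

For the constrained pseudoinverse, let $L=\mathrm{chol}(X_{[k]}X_{[k]}')$ and $h=\lceil\sqrt k\rceil$, and set

$$
(\hat s_j^{\rm CPI})^2=\frac{\hat\rho^2}{h}\sum_{i=k-h+1}^k(L'm_j)_i^2 . \tag{7}
$$

For the tapered pseudoinverse, let $\hat\varepsilon=y_{[N]}-X_{[N]}\hat\beta^{\rm init}$ and set

$$
(\hat s_j^{\rm TPI})^2=\frac{\hat\varepsilon'V^{-1}\hat\varepsilon}{N}\;m_j'Vm_j . \tag{8}
$$

The confidence interval is the estimate plus or minus $z_{\alpha/2}$ standard errors. Ties in a minimization are broken by a fixed rule. If a step is undefined, which has probability tending to zero, we report the real line.

## 3 Theoretical results

### 3.1 Assumptions

**A1.** *The number $s_0=\max(\|\beta\|_0,1)$ satisfies $s_0=o(\sqrt k/\log p)$.*

**A2.** *Model (2) holds, $\Sigma_1$ is positive definite, and the eigenvalues of $\Sigma_2$ lie in $[1/K,K]$ for a constant $K$. The vector $\varepsilon$ is independent of $Z$, and $\varepsilon_{[k]}\ne0$ almost surely.*

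**A3.** *$\varepsilon\sim N(0,\sigma^2\Sigma_1)$ for some $\sigma>0$.*

**A4.** *Each row of $\Theta$ has at most $d=o(\sqrt k/\log p)$ nonzero entries.*

Assumption A1 is the usual sparsity condition at the effective sample size. It implies $\log p=o(\sqrt k)$. Assumption A2 allows unit roots, long memory, unknown clusters and unknown networks. Its substantive content is that the regressors are Gaussian and share one row covariance matrix.

Assumptions A3 and A4 are used only for efficiency. Under A3 the response is one more series with the same row covariance, so that $[y,X]$ is matrix normal.

Throughout, $C_\lambda$ is a sufficiently large constant depending only on $K$. Constants $C_K$ depend only on $K$, while $c$ and $C$ may also depend on $C_\lambda$. The results hold along every sequence of models satisfying the assumptions, and hence uniformly in $\Sigma_1$.

The estimators and standard errors are unchanged when $(y,X)$ is multiplied from the left by a lower triangular matrix with positive diagonal. Indeed, let $T$ be the relevant leading block of that matrix. The objective in (4) and the matrix $B$ do not change, while $L$, $V$ and $m_j$ become $TL$, $TVT'$ and $(T')^{-1}m_j$. Applying this with $\Lambda^{-1}$, **we may assume $\Sigma_1=I_n$ when analyzing the estimators**, with errors $u=\Lambda^{-1}\varepsilon$. Lemmas 2 to 4 are stated in these coordinates.

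### 3.2 Asymptotic normality under arbitrary errors

The first lemma controls the initial estimator. It also covers the regressions that define $B$.

**Lemma 1.** *Let $\bar X$ have $k$ independent $N(0,\Sigma)$ rows and $p$ or $p-1$ columns, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Let $g\sim N(0,I_k)$ be independent of $\bar X$, and let $1\le s=o(\sqrt k/\log p)$. The following holds with probability $1-O(p^{-2})$. The eigenvalues of $\bar X\bar X'/p$ lie in $[1/C_K,C_K]$. For all $\sigma>0$ and all $\gamma$ with $\|\gamma\|_0\le s$, the fit (4) of $\bar X\gamma+\sigma g$ on $\bar X$ satisfies*

$$
\|\hat\gamma-\gamma\|_1\le C\sigma s\lambda,\qquad
\left|\frac{\hat\rho^2}{\sigma^2\,\mathrm{tr}\{(\bar X\bar X')^{-1}\}}-1\right|\le C\lambda\sqrt s .
$$

The variance of (3) depends on $\|m_j\|_2$ in coordinates that we do not observe. The next lemma shows that the last entries of $L'm_j$ reveal this norm, up to a factor that $\hat\rho^2$ cancels.

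**Lemma 2.** *Suppose A1 and A2 hold and $V=X_{[k]}X_{[k]}'$. With probability tending to one, all programs (5) are feasible and, uniformly in $j$,*

$$
\frac ck\le\|m_j\|_2^2\le(1+o(1))\,\mathrm{cond}(V)\frac{\Theta_{jj}}k,\qquad
\frac1h\sum_{i>k-h}(L'm_j)_i^2=(1+o(1))\frac{\|m_j\|_2^2}{\mathrm{tr}\,V^{-1}} .
$$

These lemmas lead to the first main result.

**Theorem 1.** *Under A1 and A2,*

$$
\max_j\,\sup_x\left|P\left(\frac{\hat\beta_j^{\rm CPI}-\beta_j}{\hat s_j^{\rm CPI}}\le x\right)-\Phi(x)\right|\to0. \tag{9}
$$

*Let $\sigma_\varepsilon^2=\|(\Lambda^{-1}\varepsilon)_{[k]}\|_2^2/k$. With probability tending to one, $\max_j\hat s_j^{\rm CPI}\le C\sigma_\varepsilon/\sqrt{n_*}$. If $n/p\to0$, then $(\hat s_j^{\rm CPI})^2\le(1+o_p(1))\sigma_\varepsilon^2\Theta_{jj}/n$ uniformly in $j$.*

The proofs are in Appendices B.1 to B.3. The probability in (9) is over both $X$ and $\varepsilon$, so the negative results for fixed regressors do not apply. Under A3, $\sigma_\varepsilon/\sigma\to1$ in probability. With independent errors and a well-conditioned $\Sigma_1$, as in Boot and Nibbering (2017), $\sigma_\varepsilon=O_p(1)$.

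### 3.3 Attaining the effective sample size

The matrix $B$ estimates the precision matrix up to scale, whatever $\Sigma_1$ is.

**Lemma 3.** *Suppose A2 and A4 hold, and let $\tau=\mathrm{tr}\{(X_{[k]}X_{[k]}')^{-1}\}$. With probability tending to one, $\|\tau B-\Theta\|_2\le Cd\lambda$.*

We compare (6) with its counterpart for known $\Theta$. Let $L_Z=\mathrm{chol}(Z_{[N]}Z_{[N]}')$, $D_w=\mathrm{diag}(w_1,\dots,w_N)$ and $\nu=\mathrm{tr}\,D_w$, and define

$$
W=p\,(L_Z')^{-1}D_wL_Z^{-1},\qquad m_j^*=WX_{[N]}\Theta e_j/\nu .
$$

**Lemma 4.** *Under A1 and A2, $\nu/n_*\to1$. With probability tending to one, uniformly in $j$:*

*(a) $\|W\|_2\le C\log\log p$ and $\mathrm{tr}\,W=N(1+o(1))$;*

*(b) $\|X_{[N]}'m_j^*-e_j\|_\infty\le\lambda$, $\;|\nu\, m_j^{*\prime}W^{-1}m_j^*-\Theta_{jj}|\le\lambda$, and $(X_{[N]}'WX_{[N]})_{jj}\le CN$;*

*(c) $\nu\|m_j^*\|_2^2=\Theta_{jj}+o(1)$.*

The matrix $W$ need not be close to the true error precision $I_N$. Parts (b) and (c) show that the working variance and the true variance agree nevertheless. This agreement depends on the choice of weights in (6).

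**Theorem 2.** *Under A1 to A4, (9) holds for $\hat\beta_j^{\rm TPI}$ and $\hat s_j^{\rm TPI}$. Moreover, uniformly in $j$,*

$$
(\hat s_j^{\rm TPI})^2=(1+o_p(1))\,\frac{\sigma^2\Theta_{jj}}{n_*}.
$$

The proofs are in Appendices B.4 to B.6.

Equal weights correspond to the pseudoinverse. If $n/p$ stays below and away from one, the calculation for Lemma 4(c) with $w_i=1$ gives the effective sample size $n(1-n/p)$, in agreement with McCullagh (2008). The table compares the two formulas as fractions of $n$.

| $p/n$ | 10 | 4 | 2 | 1.25 | 1 | 0.5 |
|---|---|---|---|---|---|---|
| Equal weights, $(1-n/p)_+$ | 0.900 | 0.750 | 0.500 | 0.200 | 0 | 0 |
| Tapered, $n_*/n$ | 0.903 | 0.771 | 0.583 | 0.413 | 0.333 | 0.167 |

### 3.4 The efficiency bound

We now show that no procedure, invariant or not, improves on $n_*$. The key step is a prior on $\Sigma_1$ under which the triangular estimator of James and Stein (1961) is nearly Bayes. The condition number that this requires does not depend on the dimension.

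**Lemma 5.** *Let $n\le q$ and $\kappa>1$. There is a distribution on matrices $\Sigma_1$ with eigenvalues in $[1,\kappa]$ that has the following property. If, given $\Sigma_1$, the matrix $Y$ has $q$ independent $N(0,\Sigma_1)$ columns, and $L=\mathrm{chol}(YY')$, then*

$$
\mathrm E\left\|L'\,\mathrm E[\Sigma_1^{-1}\mid Y]\,L-\mathrm{diag}(q+n+1-2i)_{i\le n}\right\|_F^2\le\frac{16\pi^2n^3}{(\log\kappa)^2}.
$$

Fix $\beta^0$ and $j$, and define

$$
v_j=\sigma\sqrt{\Theta_{jj}/n_*},\qquad \beta(x)=\beta^0+x\,v_j\,\Theta e_j/\Theta_{jj},
$$

so that $\beta_j(x)=\beta_j^0+xv_j$.

**Theorem 3.** *Suppose A2 and A3 hold, with $\sigma$ and $\Sigma_2$ known. Let $\mathcal S_n$ be the set of all positive definite $n\times n$ matrices. If $n\le p+1$, it may instead be the set of those with eigenvalues in $[1,\kappa_n]$, for any sequence $\kappa_n\to\infty$. Fix $r>0$ and $\alpha\in(0,1)$.*

*(a) Every sequence of estimators satisfies*

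$$
\limsup\ \inf_{x\in\mathbb R,\ \Sigma_1\in\mathcal S_n}P_{\beta(x),\Sigma_1}\left(|\hat\beta_j-\beta_j(x)|\le rv_j\right)\le2\Phi(r)-1 .
$$

*(b) Suppose a test rejects at $\beta^0$ with probability at most $\alpha+o(1)$, uniformly over $\mathcal S_n$. Then its smallest power at $\beta(r)$ over $\mathcal S_n$ is at most $\Phi(r-z_\alpha)+o(1)$.*

The proofs are in Appendices B.7 and B.8. If $\beta^0$ satisfies A1 and A4 holds, then every $\beta(x)$ satisfies A1. By Theorem 2, the tapered estimator and its one-sided $t$-test then attain both bounds, without knowledge of $\sigma$ or $\Sigma_2$.

## 4 Conclusion

In a sparse regression with matrix normal data, unrestricted dependence between observations reduces the sample size from $n$ to exactly $n_*$. An approximate inverse that tapers the observations attains this bound. A constrained pseudoinverse gives valid intervals of the same order for dense precision matrices and arbitrary errors.

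Two questions remain open. We have not determined the optimal constant when $\Theta$ is dense and unknown and $n/p$ does not vanish. We also do not treat regressors whose row covariance matrices differ from each other.

## References

Adamek, R., Smeekes, S., and Wilms, I. (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics*, 235:1114–1143.

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *Journal of the Royal Statistical Society B*, 74:721–743.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98:791–806.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309.

Boot, T. and Nibbering, D. (2017). Inference in high-dimensional linear regression models. Tinbergen Institute Discussion Paper 2017-032/III.

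Drton, M., Kuriki, S., and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Annals of Statistics*, 49:2721–2754.

Gerard, D. and Hoff, P. (2015). Equivariant minimax dominators of the MLE in the array normal model. *Journal of Multivariate Analysis*, 137:32–49.

Granger, C. W. J. and Newbold, P. (1974). Spurious regressions in econometrics. *Journal of Econometrics*, 2:111–120.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *Journal of Multivariate Analysis*, 152:249–258.

Hornstein, M., Fan, R., Shedden, K., and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *Journal of the American Statistical Association*, 114:682–696.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, 1:361–379.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics*, 46:2336–2359.

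Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electronic Journal of Statistics*, 9:1150–1172.

McCullagh, P. (2008). Marginal likelihood for parallel series. *Bernoulli*, 14:593–603.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Müller, U. K. and Watson, M. W. (2024). Spatial unit roots and spurious regression. *Econometrica*, 92:1661–1695.

Olshanetsky, M. A. and Perelomov, A. M. (1983). Quantum integrable systems related to Lie algebras. *Physics Reports*, 94:313–404.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32:261–358.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259.

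van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11:2261–2286.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76:217–242.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics*, 42:532–562.

## A Preliminary lemmas

**Lemma 6.** *Let $G$ be an $a\times b$ matrix of independent standard normal variables, with $a\le b$, and let $t>0$.*

*(i) With probability at least $1-2e^{-t^2/2}$, the singular values of $G$ lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$.*

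*(ii) For fixed $Q\succeq0$, with probability at least $1-2e^{-t}$,*

$$
\|GQG'-\mathrm{tr}(Q)I_a\|_2\le C\|Q\|_2\{\sqrt{b(a+t)}+a+t\}.
$$

*(iii) For fixed $\Sigma\succeq0$, with probability at least $1-Ce^{-ca}$, all $v\in\mathbb R^b$ satisfy*

$$
\|G\Sigma^{1/2}v\|_2/\sqrt a\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\max_l\Sigma_{ll}^{1/2}\sqrt{(\log b)/a}\,\|v\|_1 .
$$

*(iv) Write $G=LH$ with $L=\mathrm{chol}(GG')$. Then $H$ is uniform on the matrices with orthonormal rows and is independent of $L$. The entries of $L$ are independent, standard normal below the diagonal, and $L_{ii}^2\sim\chi^2_{b-i+1}$. For an independent $g\sim N(0,I_a)$, the variable $g'(GG')^{-1}g$ is distributed as a ratio of independent $\chi_a^2$ and $\chi^2_{b-a+1}$ variables.*

The constants in this lemma are absolute. Part (i) is Corollary 5.35 of Vershynin (2010). Part (ii) is his Proposition 5.16, applied to $v'GQG'v$ on a $1/4$-net of the unit sphere with at most $9^a$ points. Part (iii) is Theorem 1 of Raskutti et al. (2010). Part (iv) consists of Bartlett's decomposition and Hotelling's distribution (Muirhead, 1982, Chapter 3).

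**Lemma 7.** *Let $H$ be uniform on the $N\times p$ matrices with orthonormal rows, with $\log p\le N\le p$. For fixed $Q\succeq0$ and $v,\tilde v\in\mathbb R^p$, with probability $1-O(p^{-3})$,*

$$
|p\,v'H'QH\tilde v-v'\tilde v\,\mathrm{tr}\,Q|\le C\|v\|_2\|\tilde v\|_2\|Q\|_2\sqrt{N\log p},
$$

*where $C$ is absolute.*

Proof: By scaling and polarization, it suffices to take $v=\tilde v$ of unit length. Then $Hv$ is distributed as $g_{[N]}/\|g\|_2$ with $g\sim N(0,I_p)$. Lemma 6(ii) gives $g_{[N]}'Qg_{[N]}=\mathrm{tr}\,Q+O(\|Q\|_2\sqrt{N\log p})$ and $\|g\|_2^2/p=1+O(\sqrt{(\log p)/p})$. Finally, $\mathrm{tr}\,Q\le N\|Q\|_2$ and $N\le p$. ■

## B Proofs

### B.1 Proof of Lemma 1

Since $k\le p/2$, the eigenvalue bounds follow from Lemma 6(i). Put $F=\sqrt{p/k}\,\bar X^+$, $A=F\bar X$ and $e=\sigma Fg$. The eigenvalues of $kF'F$ lie in $[1/C_K,C_K]$. The following statements hold with probability $1-O(p^{-2})$.

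By Lemma 6(iii), there is a constant $\phi>0$ such that $\|Av\|_2\ge\phi\|v\|_2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$. By Lemma 6(ii), the columns of $\bar X$ have norm at most $C_K\sqrt k$, and

$$
\|e\|_2^2=\sigma^2\,\mathrm{tr}(F'F)\{1+O(\sqrt{(\log p)/k})\}. \tag{10}
$$

Given $\bar X$, each entry of $A'e$ is centered normal with variance at most $C_K\sigma^2/k$. Hence $\|A'e\|_\infty\le\lambda\|e\|_2/2$ when $C_\lambda$ is large enough.

Let $\delta=\hat\gamma-\gamma$, and let $S$ be the support of $\gamma$. Convexity of the norm and optimality of $\hat\gamma$ give

$$
-\tfrac\lambda2\|\delta\|_1\le\|e-A\delta\|_2-\|e\|_2\le\lambda(\|\delta_S\|_1-\|\delta_{S^c}\|_1).
$$

Thus $\|\delta\|_1\le4\|\delta_S\|_1\le4\sqrt s\|\delta\|_2\le4\sqrt s\|A\delta\|_2/\phi$. Put $\eta=\lambda\sqrt s/\phi$, which is at most $1/2$ eventually. Then

$$
\|e-A\delta\|_2\le\|e\|_2+\eta\|A\delta\|_2,\qquad 2e'A\delta\le4\eta\|e\|_2\|A\delta\|_2 .
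$$

Squaring the first inequality and inserting the second gives $(1-\eta^2)\|A\delta\|_2\le6\eta\|e\|_2$. So $\|A\delta\|_2\le8\eta\|e\|_2$, which yields the $\ell_1$ bound. The bound on $\hat\rho$ follows from (10) and $\sqrt{p/k}\,\hat\rho=\|e-A\delta\|_2$. ■

### B.2 Proof of Lemma 2

Let $m_j^0=X_{[k]}\Theta e_j/k$. Lemma 6(ii) and polarization show that, with probability tending to one and uniformly in $j$,

$$
\|X_{[k]}'m_j^0-e_j\|_\infty\le C_K\sqrt{(\log p)/k},\qquad k\|m_j^0\|_2^2=\Theta_{jj}(1+o(1)).
$$

So $m_j^0$ is feasible, and $m_j'Vm_j\le m_j^{0\prime}Vm_j^0$ gives the upper bound. The lower bound follows from $1-\lambda\le m_j'X_{[k]}e_j\le C_K\sqrt k\,\|m_j\|_2$.

Let $E$ consist of the last $h$ rows of $I_k$, and let $L_{22}$ be the lower right $h\times h$ block of $L$. Since $L$ is lower triangular, $EL'=L_{22}'E$ and $(EV^{-1}E')^{-1}=L_{22}L_{22}'$. Therefore

$$
\sum_{i>k-h}(L'm_j)_i^2=m_j'E'(EV^{-1}E')^{-1}Em_j . \tag{11}
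$$

Multiply $X_{[k]}$ from the left by an independent uniform orthogonal matrix $O$. This preserves its distribution and replaces $(m_j,V)$ by $(Om_j,OVO')$. It leaves $\|m_j\|_2$ and $\mathrm{tr}\,V^{-1}$ unchanged, and it replaces $E$ by $EO$ in (11).

The right side of (11) depends on $E$ only through its row space. We may therefore replace $E$ by an independent $h\times k$ standard normal matrix $G$. We have $\mathrm{cond}(V)\le C$ by Lemma 1, and $h=o(k)$ and $\log p=o(h)$. Lemma 6(ii) gives

$$
\left\|\frac{GV^{-1}G'}{\mathrm{tr}\,V^{-1}}-I_h\right\|_2=o_p(1),\qquad \max_j\left|\frac{\|Gm_j\|_2^2}{h\|m_j\|_2^2}-1\right|=o_p(1).
$$

Substitution in (11) completes the proof. ■

### B.3 Proof of Theorem 1

Let $g\sim N(0,I_k)$ be independent of $(X,u)$, and put $\bar\sigma=\|u_{[k]}\|_2/\|g\|_2=\sigma_\varepsilon(1+o_p(1))$. Choose an orthogonal matrix $O$, as a measurable function of $(u,g)$, with $Ou_{[k]}=\bar\sigma g$.

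Given $(u,g)$, the matrix $\bar X=OX_{[k]}$ has independent $N(0,\Sigma_2)$ rows. It is therefore independent of $g$, and $Oy_{[k]}=\bar X\beta+\bar\sigma g$. Neither (4) nor $\mathrm{tr}\,V^{-1}$ changes under this rotation. Lemma 1 gives, with probability tending to one,

$$
\|\hat\beta^{\rm init}-\beta\|_1\le C\bar\sigma s_0\lambda,\qquad \hat\rho^2=\bar\sigma^2\,\mathrm{tr}(V^{-1})(1+o(1)).
$$

By Lemma 2, $\hat s_j^{\rm CPI}=\bar\sigma\|m_j\|_2(1+o_p(1))$ uniformly in $j$.

The vector $Om_j$ is the unique solution of (5) for the regressors $\bar X$, so it is a function of $\bar X$ alone. Hence

$$
\frac{m_j'u_{[k]}}{\bar\sigma\|m_j\|_2}=\frac{(Om_j)'g}{\|Om_j\|_2}
$$

is standard normal given $\bar X$, whenever (5) is feasible. The last term of (3) is at most $C\bar\sigma s_0\lambda^2=o(\bar\sigma/\sqrt k)$, which is negligible because $\|m_j\|_2\ge c/\sqrt k$. This proves (9).

The bounds on the standard error follow from Lemma 2 and $\mathrm{cond}(V)\le C$. If $n/p\to0$, then $k=n$ eventually, and Lemma 6(ii) with $Q=\Sigma_2$ gives $\mathrm{cond}(V)=1+o_p(1)$. ■

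### B.4 Proof of Lemma 3

Define $\gamma_l$ by $\Theta e_l=\Theta_{ll}(e_l-\gamma_l)$. Column $l$ of $X_{[k]}$ equals $X_{[k]}\gamma_l$ plus a $N(0,I_k/\Theta_{ll})$ vector that is independent of the other columns. Let $V=X_{[k]}X_{[k]}'$, and let $V_l$ be the same matrix computed without column $l$. Lemma 1 and a union bound give, for all $l$,

$$
\|\hat\gamma_l-\gamma_l\|_1\le Cd\lambda,\qquad \Theta_{ll}\hat\rho_l^2=\mathrm{tr}(V_l^{-1})\{1+O(\lambda\sqrt d)\}.
$$

The matrix $V_l^{-1}-V^{-1}$ has rank at most one and lies between $0$ and $V_l^{-1}$. Its trace is therefore at most $C/p$. Since $\tau\ge ck/p$, we have $\mathrm{tr}\,V_l^{-1}=\tau\{1+O(1/k)\}$.

Together with $\|\Theta e_l\|_1\le K\sqrt d$, this yields $\|\tau\tilde B-\Theta\|_\infty\le Cd\lambda$. As $\Theta/\tau$ is symmetric, the definition of $B$ gives $\|\tau B-\Theta\|_\infty\le2\|\tau\tilde B-\Theta\|_\infty$. For symmetric matrices, $\|\cdot\|_2\le\|\cdot\|_\infty$. ■

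### B.5 Proof of Lemma 4

Comparison with an integral gives $\nu=\frac p3\{1-(1-N/p)^3\}+O(1)$. Either $N=n$, or $1-N/p=O(1/\log p)$ and $n_*\sim p/3$. In both cases $\nu/n_*\to1$. Also, $k\le N\le3k$ for large $p$.

Set $w_{N+1}=0$. For a positive definite $N\times N$ matrix $S$ with Cholesky factor $L$, let $S_i$ be its leading $i\times i$ block. The first $i$ rows of $L^{-1}$ are $[\mathrm{chol}(S_i)^{-1},\,0]$, so summation by parts gives

$$
(L')^{-1}D_wL^{-1}=\sum_{i=1}^N(w_i-w_{i+1})\begin{pmatrix}S_i^{-1}&0\\0&0\end{pmatrix}. \tag{12}
$$

**Part (a)** Apply Lemma 6(i) to $Z_{[i]}$ with $t=(\sqrt p-\sqrt i)/2\ge(p-i)/(4\sqrt p)$. Outside an event of probability at most $2p\exp\{-p/(32\log^2p)\}$, we have $p\|(Z_{[i]}Z_{[i]}')^{-1}\|_2\le16/w_i$ for all $i\le N$. By (12) and $1-x\le\log(1/x)$,

$$
\|W\|_2\le16\sum_{i\le N}\left(1-\frac{w_{i+1}}{w_i}\right)\le16\left(1+\log\frac{w_1}{w_N}\right)\le16(1+2\log\log p).
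$$

Let $r_i$ be the squared norm of row $i$ of $L_Z^{-1}$. Write row $i$ of $L_Z$ as $(g',L_{ii},0)$, and let $L_{i-1}$ be the leading block of size $i-1$. Then

$$
r_i=\{1+g'(L_{i-1}'L_{i-1})^{-1}g\}/L_{ii}^2 .
$$

The matrices $L_{i-1}'L_{i-1}$ and $Z_{[i-1]}Z_{[i-1]}'$ have the same eigenvalues. By Lemma 6(iv), $r_i$ is distributed as $\chi^2_{p+1}/(\chi^2_{p-i+2}\,\chi^2_{p-i+1})$, for three chi-squared variables that need not be independent. Each has at least $p/\log p$ degrees of freedom. A union bound therefore gives

$$
\max_{i\le N}|p\,w_ir_i-1|=o_p(1). \tag{13}
$$

Hence $\mathrm{tr}\,W=p\sum_iw_ir_i=N(1+o_p(1))$.

**Part (b)** Write $Z_{[N]}=L_ZH$, so that $Z_{[N]}'WZ_{[N]}=pH'D_wH$. Apply Lemma 7 with $Q=D_w$ to all pairs of vectors from $\{\Sigma_2^{1/2}e_l,\ \Sigma_2^{-1/2}e_l:l\le p\}$. After division by $\nu$, the errors are at most $C_K\sqrt{(\log p)/k}\le\lambda$. This gives all three statements.

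**Part (c)** We have $Z_{[N]}'W^2Z_{[N]}=pH'QH$ with $Q=pD_wL_Z^{-1}(L_Z')^{-1}D_w$, which is independent of $H$. Since $w_i\le1$, we have $\|Q\|_2\le\|W\|_2$. By (13), $\mathrm{tr}\,Q=p\sum_iw_i^2r_i=\nu(1+o_p(1))$. Lemma 7, conditionally on $L_Z$ and with $v=\tilde v=\Sigma_2^{-1/2}e_j$, gives

$$
\nu\|m_j^*\|_2^2=\Theta_{jj}\frac{\mathrm{tr}\,Q}\nu+O\left(\log\log p\,\sqrt{(\log p)/k}\right)=\Theta_{jj}+o(1)
$$

for all $j$, with probability tending to one. ■

### B.6 Proof of Theorem 2

Put $\delta=d\lambda$. By A4, $\delta=o((\log p)^{-1/2})$. Lemma 3 implies

$$
(1-C\delta)Z_{[N]}Z_{[N]}'\preceq\tau X_{[N]}BX_{[N]}'\preceq(1+C\delta)Z_{[N]}Z_{[N]}' .
$$

The right side of (12) reverses the order $\preceq$ and is homogeneous of degree $-1$ in $S$. Neither (5) nor (8) depends on the scale of $V$. After rescaling $V$, we thus have

$$
(1-C\delta)W^{-1}\preceq V\preceq(1+C\delta)W^{-1}. \tag{14}
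$$

By Lemma 4(b), $m_j^*$ is feasible. Optimality of $m_j$ and (14) give $\nu\,m_j'W^{-1}m_j\le\Theta_{jj}+C\delta$. Feasibility of $m_j$ gives

$$
\nu\,m_j'W^{-1}m_j^*=m_j'X_{[N]}\Theta e_j\ge\Theta_{jj}-\lambda\|\Theta e_j\|_1\ge\Theta_{jj}-C\delta .
$$

Expanding the square, we obtain $\nu(m_j-m_j^*)'W^{-1}(m_j-m_j^*)\le C\delta$. Lemma 4(a) then gives $\nu\|m_j-m_j^*\|_2^2\le C\delta\log\log p=o(1)$. By Lemma 4(b), Lemma 4(c) and (14), uniformly in $j$,

$$
\nu\,m_j'Vm_j=\Theta_{jj}+o_p(1),\qquad \nu\|m_j\|_2^2=\Theta_{jj}+o_p(1). \tag{15}
$$

Under A3, $u\sim N(0,\sigma^2I_n)$ is independent of $X$. Lemmas 6(ii) and 4(a) give $u_{[N]}'Wu_{[N]}=\sigma^2N(1+o_p(1))$. Lemmas 1 and 4(b) give

$$
\|W^{1/2}X_{[N]}(\hat\beta^{\rm init}-\beta)\|_2\le C\sqrt N\,\|\hat\beta^{\rm init}-\beta\|_1=o_p(\sigma\sqrt N).
$$

By (14), $\hat\varepsilon'V^{-1}\hat\varepsilon/N=\sigma^2(1+o_p(1))$. With (15), this proves the statement on the standard error.

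Finally, $m_j$ is a function of $X$, so $m_j'u_{[N]}$ is $N(0,\sigma^2\|m_j\|_2^2)$ given $X$. The last term of (3) is at most $C\sigma s_0\lambda^2=o(\sigma/\sqrt{n_*})$. Now (9) follows from (15). ■

### B.7 Proof of Lemma 5

**The prior** Let $\ell=\frac12\log\kappa$. For $t\in[0,\ell]^n$ define

$$
D(t)=\det\big[\sin(\pi at_i/\ell)\big]_{a,i\le n},\qquad J(t)=\prod_{i<l}\sinh|t_i-t_l|,\qquad \psi(t)=\frac{D(t)^2}{J(t)} ,
$$

and put $\psi=0$ outside the cube. The function $D$ is analytic and antisymmetric, so it equals $\prod_{i<l}(t_i-t_l)$ times an analytic function. It vanishes on the boundary of the cube. Hence $\psi$ extends to a symmetric Lipschitz function on $\mathbb R^n$.

For an invertible $n\times n$ matrix $G$ with singular values $e^{t_i}$, write $\psi(G)=\psi(t)$. This function of $G$ is Lipschitz, with compact support in the set of invertible matrices. Let $G$ have density proportional to $\psi$ with respect to $\mu(dG)=|\det G|^{-n}dG$, and put $\Sigma_1=GG'$. The eigenvalues of $\Sigma_1$ lie in $[1,\kappa]$.

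The singular value decomposition $G=U_1\,\mathrm{diag}(e^{t_i})\,U_2'$ has Jacobian proportional to $\prod_{i<l}|e^{2t_i}-e^{2t_l}|\prod_ie^{t_i}$. Thus $\mu(dG)\propto J(t)\,dt\,dU_1\,dU_2$, and the unordered vector $t$ has density proportional to $D^2$.

**Information in the prior** We have $\nabla\log\psi=\nabla\log D^2-\nabla\log J$. The vector field $D^2\nabla\log J$ is smooth on the cube and vanishes on its boundary. Integration by parts in the cross term gives

$$
\mathrm E\|\nabla_t\log\psi\|_2^2=\frac{4\int\|\nabla D\|_2^2}{\int D^2}+\mathrm E\left[\|\nabla\log J\|_2^2+2\Delta\log J\right],
$$

where $\Delta$ is the Laplacian. Since $-\Delta D=(\pi/\ell)^2\big(\sum_{a\le n}a^2\big)D$, the first term is at most $4\pi^2n^3/\ell^2$.

For the second term, put $c_{il}=\coth(t_i-t_l)$ and $T=\sum_{i<l}\sinh^{-2}(t_i-t_l)$. Then $\partial_i\log J=\sum_{l\ne i}c_{il}$ and $\Delta\log J=-2T$. For distinct $i,l,m$, the addition formula for $\coth$ gives $c_{il}c_{im}+c_{li}c_{lm}+c_{mi}c_{ml}=1$. Together with $\coth^2=1+\sinh^{-2}$, this yields

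$$
\|\nabla\log J\|_2^2=2\binom n2+2T+2\binom n3=\frac{n(n^2-1)}3+2T .
$$

As $T\ge0$, we conclude that

$$
\mathrm E\|\nabla_t\log\psi\|_2^2\le\frac{n(n^2-1)}3+\frac{16\pi^2n^3}{(\log\kappa)^2}. \tag{16}
$$

**The posterior mean** Let $\Omega=\mathrm E[\Sigma_1^{-1}\mid Y]$, and let $f$ be the marginal density of $Y$. Then $\nabla\log f(Y)=-\Omega Y$. The measure $\mu$ is invariant under left multiplication. For invertible $A$, and with a constant $c_0$ that does not depend on $A$,

$$
|\det A|^qf(AY)=c_0\int e^{-\|G^{-1}Y\|_F^2/2}\,|\det G|^{-q}\,\psi(AG)\,\mu(dG).
$$

Differentiate at $A=I_n$. This may be done under the integral because $\psi$ is Lipschitz with compact support. Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, division by $f(Y)$ gives

$$
qI_n-\Omega YY'=\mathrm E[R\mid Y],\qquad R=\{\nabla_G\log\psi(G)\}\,G'=U_1\,\mathrm{diag}(\nabla_t\log\psi)\,U_1' .
$$

The matrix $F=L'\Omega L$ is symmetric and similar to $\Omega YY'$. Using $\mathrm{tr}(A^2)\le\|A\|_F^2$ and Jensen's inequality,

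$$
\mathrm E\|F-qI_n\|_F^2=\mathrm E\,\mathrm{tr}\{(\Omega YY'-qI_n)^2\}\le\mathrm E\|R\|_F^2=\mathrm E\|\nabla_t\log\psi\|_2^2. \tag{17}
$$

Given $\Sigma_1$, the matrix $\Lambda^{-1}L$ is the Cholesky factor of a standard Wishart matrix with $q$ degrees of freedom. Lemma 6(iv) gives

$$
\mathrm EF=\mathrm E[L'\Sigma_1^{-1}L]=\mathrm{diag}(q+n+1-2i).
$$

So $\|\mathrm EF-qI_n\|_F^2=\sum_i(n+1-2i)^2=n(n^2-1)/3$. Subtracting this from (17) and using (16) gives the stated bound on $\mathrm E\|F-\mathrm EF\|_F^2$. ■

### B.8 Proof of Theorem 3

Put $q=p+1$, and assume first that $n\le q$. Give $\Sigma_1$ the prior of Lemma 5 with $\kappa=\kappa_n\to\infty$. Let $P_x$ be the resulting law of the data under $\beta(x)$. An infimum over $\Sigma_1$ is at most the prior average, so it suffices to prove the bounds under $P_x$.

**The score** Let $O$ be an orthogonal matrix with first column $\Sigma_2^{-1/2}e_j/\sqrt{\Theta_{jj}}$. The data are equivalent to

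$$
Y=[Y_0,Y_1,\dots,Y_p]=\big[(y-X\beta^0)/\sigma,\ X\Sigma_2^{-1/2}O\big].
$$

Under $P_x$ we have $Y_0=\varepsilon/\sigma+xY_1/\sqrt{n_*}$. The density of $Y$ is therefore $f(Y_0-xY_1/\sqrt{n_*},Y_1,\dots,Y_p)$, with $f$ as in Appendix B.7. For every $x$, the score for $x$ under $P_x$ has the law of $S/\sqrt{n_*}$ under $P_0$, where $S=Y_1'\Omega Y_0$.

Under $P_0$, write $Y=LH$. The matrix $H$ is uniform and independent of $L$, and $F=L'\Omega L$ is a function of $L$. Pad $F$ with zeros to size $q\times q$. Then $S$ is distributed as $o_1'Fo_0$, where $(o_0,o_1)$ is a uniform orthonormal pair in $\mathbb R^q$ that is independent of $F$. For fixed symmetric $Q$,

$$
\mathrm E(o_1'Qo_0)^2=\frac{\mathrm E\{\|Qo_0\|_2^2-(o_0'Qo_0)^2\}}{q-1}=\frac{\|Q\|_F^2-(\mathrm{tr}\,Q)^2/q}{(q-1)(q+2)} . \tag{18}
$$

Let $S^*=o_1'(\mathrm EF)o_0$. By (18) and Lemma 5,

$$
\mathrm E(S-S^*)^2\le\frac{16\pi^2n^3}{p^2(\log\kappa_n)^2}=o(n_*),\qquad
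\mathrm ES^{*2}=\frac{nq^2-n^2q+n(n^2-1)/3}{(q-1)(q+2)}=n_*(1+o(1)).
$$

Since $o_1'o_0=0$, we may subtract $nI_q$ from $\mathrm EF$. This gives $S^*=\sum_{i\le q}a_io_{0i}o_{1i}$, with $a_i=q+1-2i$ for $i\le n$ and $a_i=-n$ for $i>n$. These weights satisfy $\sum_ia_i=0$, $|a_i|\le q$ and $\|a\|_2^2\sim q^2n_*$.

Generate $(o_0,o_1)$ by Gram-Schmidt from independent $g,\tilde g\sim N(0,I_q)$. Then

$$
S^*=\frac{\sum_ia_ig_i\tilde g_i-(g'\tilde g/\|g\|_2^2)\sum_ia_ig_i^2}{q(1+o_p(1))}.
$$

The second term in the numerator is $O_p(\|a\|_2/\sqrt q)$. Lyapunov's theorem applies to the first, because $\|a\|_\infty/\|a\|_2\to0$. So $S/\sqrt{n_*}$ converges in distribution to $N(0,1)$. Its second moment is bounded, and hence its $L^1$ Wasserstein distance $\epsilon$ to $N(0,1)$ tends to zero.

**Power functions** Let $\phi$ be a test with values in $[0,1]$, and put $\Pi(x)=\mathrm E_x\phi$. By Fubini's theorem, $\Pi$ is absolutely continuous, and $\Pi'(x)$ is the expectation of $\phi$ times the score.

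Let $\mathcal I(v)=\varphi(\Phi^{-1}(v))$. For any standard normal variable $\zeta$ on the same probability space, the Neyman-Pearson lemma gives $|\mathrm E\,\phi\zeta|\le\mathcal I(\mathrm E\phi)$. Coupling the score with such a variable yields $|\Pi'|\le\mathcal I(\Pi)+\epsilon$.

For $\epsilon<1/3$, put $\tilde\Pi=(1-3\epsilon)\Pi+3\epsilon/2$. The function $\mathcal I$ is concave and $\mathcal I(1/2)>1/3$, so

$$
|\tilde\Pi'|\le(1-3\epsilon)\mathcal I(\Pi)+\epsilon\le\mathcal I(\tilde\Pi).
$$

Thus $x\mapsto\Phi^{-1}(\tilde\Pi(x))$ is 1-Lipschitz. Since $|\tilde\Pi-\Pi|\le3\epsilon/2$, this proves (b). It also shows that, for every event $\mathcal A$,

$$
|P_x(\mathcal A)-P_{x'}(\mathcal A)|\le2\Phi(|x-x'|/2)-1+3\epsilon . \tag{19}
$$

**Estimators** Put $\hat x=(\hat\beta_j-\beta_j^0)/v_j$. Fix $r'>r$ and an integer $M$, and let $x_i=2r'i$ and $\mathcal A_i=\{\hat x\le x_i+r'\}$. By (19),

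$$
\begin{aligned}
\sum_{i=0}^MP_{x_i}(|\hat x-x_i|\le r)
&\le\sum_{i=0}^M\{P_{x_i}(\mathcal A_i)-P_{x_i}(\mathcal A_{i-1})\}\\
&\le1+\sum_{i=0}^{M-1}\{P_{x_i}(\mathcal A_i)-P_{x_{i+1}}(\mathcal A_i)\}\\
&\le1+M\{2\Phi(r')-1+3\epsilon\}.
\end{aligned}
$$

Divide by $M+1$. Letting first $n,p\to\infty$, then $M\to\infty$, and then $r'\downarrow r$ proves (a).

**More than $q$ observations** If $n>q$, then $n_*=p/3$, the same value as for $q$ observations. Draw the $q\times q$ matrix $G$ as in Appendix B.7, and let $\Gamma$ be an independent $(n-q)\times q$ standard normal matrix. For $\eta>0$, take $\Sigma_1=\bar G\bar G'$ with

$$
\bar G=\begin{pmatrix}G&0\\ \Gamma G&\eta I_{n-q}\end{pmatrix}.
$$

The last $n-q$ rows of $Y$ equal $\Gamma Y_{[q]}+\eta\Xi$, where $\Xi$ is independent of $(\Gamma,Y_{[q]})$ and its law does not depend on $\eta$. The matrix $Y_{[q]}$ is almost surely invertible, so the data are equivalent to $(Y_{[q]},\ \Gamma+\eta\,\Xi Y_{[q]}^{-1})$.

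Condition on $(Y_{[q]},\Xi)$ and let $\eta\to0$. By dominated convergence, this pair converges in total variation to $(Y_{[q]},\Gamma)$ for each $x$. In the limit, $\Gamma$ is independent noise whose law does not depend on $x$.

The preceding arguments allow randomized procedures and use only finitely many values of $x$. For each $(n,p)$, choose $\eta$ so small that the total variation error at these values is at most $1/n$. Both bounds then carry over from the case of $q$ observations. ■
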